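# EXACT CONVERGENCE CONDITIONS FOR THE PROJECTIVE SUMT METHOD WITH APPROXIMATE SECOND DERIVATIVES AND FINITE STEPS

Claude

*Autonomous unpublished manuscript*

## Abstract

McCormick's convergence theorem for the continuous Projective SUMT method is extended to approximate second derivatives and to finite steps. The constraints, scalar or matrix valued, are concave and twice continuously differentiable. The problem has a strictly feasible point and a nonempty compact solution set, and the matrix defining the method is positive definite. No nondegeneracy is assumed.

In the continuous method, the second derivative term may be replaced by any continuous matrix which dominates a fixed fraction of it and whose growth at the boundary obeys an Osgood condition. The growth condition cannot be weakened.

In the discrete method, safeguarded steps are limited by nonincreasing tolerances $\varepsilon_k\le1$ on the Bregman distance of the barrier. With exact derivatives, the objective values tend to the optimum for all such problems and all strictly feasible starting points if and only if

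$$\sum_k\sqrt{\varepsilon_k}\,\exp\Big(-\frac12\sum_{j<k}\varepsilon_j\Big)=\infty .$$

The step size which McCormick proposed fails on his own example from an open set of starting points. Dikin's algorithm with radii $a/\sqrt{k}$ reaches the optimal value in the limit, for all semidefinite programs and all strictly feasible starting points, if and only if $a\le\sqrt2$.

## 1. Derivation of the Approximate and Discrete Projective SUMT Methods

The problem considered is

$$\text{minimize } f(x)=c^Tx\quad\text{subject to}\quad x\in R=\{x\in E^n\mid G(x)\succeq0\},$$

where $c\ne0$ and $G(x)$ is a symmetric $m$ by $m$ matrix. Ordinary constraints $g_i(x)\ge0$ are the case $G=\operatorname{diag}(g_i)$. Let $f^*$ be the infimum of $f$ on $R$. On $R^0=\{x\mid G(x)\succ0\}$ define

$$\phi(x)=-\ln\det G(x),\qquad U(x)=\operatorname{tr}G(x)^{-1},$$

and the Bregman distance

$$D(y,x)=\phi(y)-\phi(x)-\nabla\phi(x)^T(y-x).$$

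The Hessian of $\phi$ is $V=V_1+V_2$, where

$$h^TV_1h=\operatorname{tr}\big(G^{-1}G'[h]\,G^{-1}G'[h]\big),\qquad h^TV_2h=-\operatorname{tr}\big(G^{-1}G''[h,h]\big).$$

Here $G'[h]$ and $G''[h,h]$ are directional derivatives. For ordinary constraints,

$$V_1=\sum_i\nabla g_i\nabla g_i^T/g_i^2,\qquad V_2=-\sum_i\nabla^2g_i/g_i,\qquad U=\sum_i1/g_i .$$

A minimizer of the barrier function $tf+\phi$ satisfies $\nabla\phi(x)=-tc$ (see [Fiacco and McCormick 1968]). Differentiation gives

$$dx/dt=-V(x)^{-1}c.\tag{1.1}$$

The Projective SUMT method follows (1.1) from an arbitrary $x_0\in R^0$. The main theorem of [McCormick 1986] (see also [McCormick 1989]) states that the limit of this trajectory is a global solution. It concerns ordinary constraints and assumes, among other things, that the binding gradients are linearly independent.

Equation (1.1) is now well understood. It integrates to $\nabla\phi(x(t))=\nabla\phi(x_0)-tc$, so its trajectories are those of a perturbed barrier method [Fiacco 1990], [Iusem, Svaiter and da Cruz Neto 1999]. For general Hessian metrics, [Alvarez, Bolte and Brahic 2004] obtain

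$$f(x(t))\le f(y)+D(y,x_0)/t,\qquad y\in R^0,$$

without any independence assumption. Sharp rates for the related mirror descent methods, which solve a nonlinear subproblem at each step, are in [De Marchi, Malitsky and Taylor 2026].

The integration formula is lost when $V$ is approximated, and also when the trajectory is replaced by straight steps. These are the two cases studied here. Let $B(x)$ be a symmetric matrix used in place of $V_2(x)$, and put $M=V_1+B$. The continuous method is

$$dx/dt=-M(x)^{-1}c,\qquad x(0)=x_0,\tag{1.2}$$

and the discrete method is

$$x_{k+1}=x_k+h_k,\qquad h_k=-t_kM(x_k)^{-1}c,\qquad t_k>0.\tag{1.3}$$

With $M=V$, (1.3) is the affine scaling algorithm of [Dikin 1967]. It can converge to a nonoptimal point of a semidefinite program [Muramatsu 1998]. An Armijo-type rule which restores convergence for linearly constrained convex semidefinite programs is given in [Qian, Liao and Sun 2020]. The results below apply to general smooth concave constraints, and they locate the boundary between convergence and failure.

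### Example

The example of [McCormick 1986] is

$$\text{minimize }\xi+\eta\quad\text{subject to}\quad g(\xi,\eta)=\eta-\xi^2\ge0,$$

started at $(0,1)$. Here $f=g+(\xi+\frac12)^2-\frac14$, and $V_2=(2/g)e_1e_1^T$ with $e_1=(1,0)^T$.

Take $B=\omega(1/g)e_1e_1^T$, where $\omega$ is positive and continuous. Since $c=\nabla g+(2\xi+1)e_1$, equation (1.2) separates into

$$dg/dt=-g^2,\qquad d\xi/dt=-(2\xi+1)/\omega(1/g).$$

Hence

$$g(t)=\frac1{1+t},\qquad \xi(t)+\frac12=\frac12\exp\Big(-2\int_1^{1+t}\frac{du}{\omega(u)}\Big).\tag{1.4}$$

The choice $\omega(u)=2u$ recovers McCormick's trajectory. In general the trajectory tends to the solution exactly when

$$\int_1^\infty\frac{du}{\omega(u)}=\infty .\tag{1.5}$$

This is Osgood's condition from the theory of differential equations.

## 2. Convergence of the Continuous Method to the Set of Global Solutions

Four assumptions are used.

**Assumption 1.** The set $R^0$ is nonempty, and $x_0\in R^0$.

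**Assumption 2.** The function $G$ is twice continuously differentiable on $E^n$ and concave, that is, $G''(x)[h,h]\preceq0$ for all $x,h$.

It follows that $V_1,V_2\succeq0$, that $\phi$ is convex, and that $R^0$ is dense in $R$.

**Assumption 3.** The set of global solutions is nonempty and compact.

A closed convex function with one nonempty bounded level set has all its level sets bounded [Rockafellar 1970, Corollary 8.7.1]. Therefore

$$\Omega=\{x\in R\mid f(x)\le f(x_0)\}$$

is compact. Let $\rho$ be its diameter in the Euclidean norm $|\cdot|$, and put $\Omega^0=\Omega\cap R^0$. Choose $\Lambda\ge1$ so that

$$-G''(x)[h,h]\preceq\Lambda|h|^2I\tag{2.1}$$

for all $h$ and all $x$ within distance $\rho$ of $\Omega$. On $\Omega^0$, the function $U$ is bounded away from zero and $V_2\preceq\Lambda UI$.

**Assumption 4.** On $R^0$, $B$ is continuous and $M$ is positive definite. There are a number $\kappa\in(0,1]$ and a positive, continuous, nondecreasing function $\omega$ on $(0,\infty)$ such that

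$$\kappa V_2(x)\preceq B(x)\preceq\omega(U(x))I\qquad\text{for }x\in\Omega^0 .$$

For $B=V_2$ the inequalities hold with $\kappa=1$ and $\omega(u)=\Lambda u$. The assumption then reduces to McCormick's requirement that $V$ be positive definite.

For $B=UI$ the whole assumption holds automatically, with $\kappa=1/\Lambda$ and $\omega(u)=u$. This choice uses only first derivatives.

The following notation is needed in both convergence proofs. For $x\in R^0$ and $y\in R$ let

$$L_y(x)=G(x)+G'(x)[y-x],$$

$$W_y(x)=\operatorname{tr}\big(G(x)^{-1}L_y(x)\big)=m+\nabla\phi(x)^T(x-y).$$

**Lemma 1.** For $x\in R^0$ and $y\in R$, $L_y(x)\succeq0$ and

$$W_y(x)\ge\lambda_{\min}(G(y))\,U(x)\ge0.$$

If $y\in R^0$, there is a constant $K_y$ such that $U(x)\le K_y[1+D(y,x)]$ on $R^0$.

*Proof:* Concavity gives $L_y(x)\succeq G(y)$, which proves the first part. For $y\in R^0$, let $\mu_j>0$ be the eigenvalues of $G(x)^{-1}G(y)$. Then $W_y(x)\ge\sum\mu_j$. Since $\ln\mu\le\mu/2$,

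$$D(y,x)=W_y(x)-m-\sum_j\ln\mu_j\ \ge\ \tfrac12\sum_j\mu_j-m\ \ge\ \tfrac12\lambda_{\min}(G(y))U(x)-m.\qquad\blacksquare$$

For (1.1), $D(y,x(t))$ is the Liapunov function of [Alvarez, Bolte and Brahic 2004]. For (1.2) its derivative has an additional term, which the next lemma bounds by the decrease in $f$.

**Lemma 2.** Let $y\in R^0$ and $\gamma>0$. There is a constant $K$ such that, along any solution of (1.2),

$$\frac d{dt}D(y,x)\le f(y)-f(x)+\gamma+K\,\omega(U(x))\,(-\dot f).\tag{2.2}$$

*Proof:* Since $-\dot f=\dot x^TM\dot x\ge0$, the solution stays in $\Omega^0$, and $\dot x^TB\dot x\le-\dot f$. Also

$$\frac d{dt}D(y,x)=(x-y)^TV\dot x=f(y)-f(x)+(x-y)^T(V_2-B)\dot x .$$

Apply the Cauchy–Schwarz inequality to the semidefinite forms $B$ and $V_2\preceq B/\kappa$. The last term is then at most

$$(1+1/\kappa)\,|x-y|\,\sqrt{\omega(U)(-\dot f)} .$$

Since $|x-y|$ is bounded, the arithmetic-geometric mean inequality gives (2.2). ∎

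The first theorem shows that the trajectory does not reach the boundary in finite time.

**Theorem 1.** Under Assumptions 1–4 and (1.5), equation (1.2) has a solution, and every maximal solution is defined and lies in $R^0$ for all $t\ge0$.

*Proof:* Local solutions exist because $M^{-1}$ is continuous. Fix $y\in R^0$ and $\gamma>0$, and put

$$\Psi(v)=\int_0^v\frac{du}{\omega(K_y(1+u))}.$$

By (1.5), $\Psi(v)\to\infty$ as $v\to\infty$. Lemmas 1 and 2 give

$$\frac d{dt}\Psi(D(y,x))\le\frac{\max\{0,\,f(y)-f(x)+\gamma\}}{\omega(K_y)}-K\dot f.\tag{2.3}$$

The function $f$ is bounded on $\Omega$. Hence $D(y,x(t))$, and with it $U(x(t))$, is bounded on every bounded time interval.

If $U\le\bar U$, the trajectory lies in $\{x\in\Omega\mid G(x)\succeq I/\bar U\}$, a compact subset of $R^0$. A maximal solution therefore cannot end at a finite time. ∎

**Theorem 2.** Under Assumptions 1–4 and (1.5), $f(x(t))\to f^*$ along every maximal solution of (1.2), and every accumulation point is a global solution.

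Conversely, let $\omega$ be positive, continuous and nondecreasing, and suppose it violates (1.5). Then some problem and some $B$ satisfy Assumptions 1–4 with this $\omega$, while the trajectory converges to a nonoptimal point.

*Proof:* Suppose that $f(x(t))$ decreases to $\bar f>f^*$. Choose $y\in R^0$ with $f(y)<\bar f$, and let $2\gamma=\bar f-f(y)$. The first term on the right of (2.3) is then zero, so $U(x(t))$ is bounded for all time. Now (2.2) gives

$$\frac d{dt}D(y,x)\le-\gamma-K'\dot f$$

for a constant $K'$. Integration makes $D(y,x(t))$ negative for large $t$, which is impossible. Thus $f(x(t))\to f^*$. Accumulation points are feasible, and so they are solutions.

For the converse take the Example. There $U\ge4/5$ on $\Omega^0$. For $u\ge4/5$,

$$\frac{u}{2\omega(u)}\le\int_{u/2}^u\frac{dv}{\omega(v)}\le\int_{2/5}^\infty\frac{dv}{\omega(v)}<\infty .$$

Hence $B\succeq\kappa V_2$ on $\Omega^0$ for some $\kappa\in(0,1]$, and Assumption 4 holds. By (1.4) the trajectory has a limit with $\xi>-1/2$, which is not optimal. ∎

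## 3. Convergence of the Discrete Method

In this section $\omega(u)=\beta u$ for a constant $\beta$. This covers both $B=V_2$ and $B=UI$. For iterates (1.3) lying in $R^0$, define

$$\alpha_k=\big(h_k^TM(x_k)h_k\big)^{1/2},\qquad\delta_k=D(x_{k+1},x_k),\qquad\Delta_k=f(x_k)-f(x_{k+1}),$$

$$S_k=\sum_{j<k}\delta_j,\qquad T_N=\sum_{k<N}\alpha_ke^{-S_k/2}.$$

Two elementary relations are

$$\alpha_k^2=t_k\Delta_k,\qquad|\nabla\phi(x_k)^Th_k|\le\sqrt m\,\alpha_k.\tag{3.1}$$

For the second, put $P=G^{-1/2}G'[h_k]G^{-1/2}$. Then $\nabla\phi^Th_k=-\operatorname{tr}P$ and $\operatorname{tr}P^2=h_k^TV_1h_k\le\alpha_k^2$.

The exact constant in the step-size condition comes from the factor $e^\delta$ in the following matrix inequality. Its proof starts from the chord bound familiar from the Kantorovich inequality. Throughout,

$$\psi(\zeta)=\zeta-\ln(1+\zeta)\ge0 .$$

**Lemma 3.** Let $Z,Q$ be symmetric, with $I+Z\succ0$ and $Q\succeq0$. Put $P=Z+Q$, and suppose that

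$$\delta=\operatorname{tr}P-\ln\det(I+Z)\le\Gamma .$$

Then $\operatorname{tr}Q\le\delta$ and $(I+Z)^{-1}\preceq e^{1+\Gamma}I$. Moreover, with $\theta_0=e^{-1-2\Gamma}$, there is a $\theta\in[\theta_0,e]$ such that

$$(I+Z)^{-1}\preceq e^\delta(I-\theta P).\tag{3.2}$$

*Proof:* Let $[-a,b]$ be the smallest interval containing zero and the eigenvalues $\zeta_j$ of $Z$, so that $a<1$. Put $q=\operatorname{tr}Q$ and $\nu=q+b-a$. Then

$$\delta=q+\sum_j\psi(\zeta_j)\ \ge\ q+\psi(-a)+\psi(b)=\ln\frac{e^\nu}{(1-a)(1+b)}.\tag{3.3}$$

This gives $q\le\delta$ and $1-a\ge e^{-1-\Gamma}$. Since $b\le1+2\psi(b)$, it also gives $-1\le\nu\le1+2\Gamma$. Take $\theta=e^{-\nu}$.

For $-a\le\zeta\le b$,

$$(1+\zeta)(1+b-a-\zeta)-(1-a)(1+b)=(\zeta+a)(b-\zeta)\ge0 .$$

Using this, then $Q\preceq qI$, and then $1+\nu\le e^\nu$,

$$(1-a)(1+b)(I+Z)^{-1}\preceq(1+b-a)I-Z\preceq(1+\nu)I-P\preceq e^\nu(I-\theta P).$$

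In particular $I-\theta P\succ0$, and (3.2) follows from (3.3). ∎

The steps will be required to satisfy, for a constant $\Gamma$,

$$x_{k+1}\in R^0,\qquad\delta_k\le\Gamma\min\{1,\alpha_k^2\}.\tag{3.4}$$

**Lemma 4.** Under Assumptions 1–4 with $\omega(u)=\beta u$, and (3.4), there are a constant $K$ and numbers $\theta_k\in[\theta_0,e]$ such that, for all $k$ and all $y\in\Omega$,

$$e^{-\delta_k}W_y(x_{k+1})\le W_y(x_k)-\theta_kt_k[f(x_k)-f(y)]+K\alpha_k\sqrt{U(x_k)}.\tag{3.5}$$

If $G$ is affine and $B=0$, the last term may be replaced by $e\sqrt m\,\alpha_k$. In that case $y$ may be any point of $R$, Assumption 3 is not needed, and the bound on $\delta_k$ may be relaxed to $\delta_k\le\Gamma$.

*Proof:* Drop the index $k$, and mark quantities at $x_{k+1}$ with a plus sign. Put

$$I+Z=G^{-1/2}G_+G^{-1/2},\qquad P=G^{-1/2}G'[h]G^{-1/2},\qquad Q=P-Z .$$

Concavity gives $Q\succeq0$, and the number $\delta$ of Lemma 3 equals $D(x_+,x)$. Write

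$$W_y(x_+)=\operatorname{tr}\big(G_+^{-1}L_y(x)\big)+\operatorname{tr}\big(G_+^{-1}[L_y(x_+)-L_y(x)]\big).\tag{3.6}$$

*The first term.* Since $L_y(x)\succeq0$, (3.2) bounds this term by

$$e^\delta\big\{W_y(x)-\theta\operatorname{tr}P-\theta\,h^TV_1(y-x)\big\}.$$

Here $|\operatorname{tr}P|\le\sqrt m\,\alpha$. From $V_1h=-tc-Bh$,

$$h^TV_1(y-x)=t[f(x)-f(y)]-h^TB(y-x).$$

If $G$ is affine, then $L_y\equiv G(y)$ and the second term of (3.6) vanishes. With $B=0$ this proves the last assertion of the lemma. In general,

$$|h^TB(y-x)|\le\rho\,\alpha\sqrt{\beta U(x)},$$

and $\sqrt m\,\alpha$ is also at most a constant times $\alpha\sqrt{U(x)}$.

*The second term.* Define

$$\chi(w)=\operatorname{tr}\Big(G_+^{-1}\big\{G(x)+G'(x)[w-x]-G(w)\big\}\Big),\qquad v=\nabla\chi(x_+).$$

The function $\chi$ is convex and nonnegative, and $\nabla\chi(x)=0$. The second term of (3.6) equals $-\chi(x_+)-v^T(y-x_+)$, which is at most $\rho|v|$.

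Let $\ell=\Lambda U(x_+)$. By (2.1), $\nabla^2\chi\preceq\ell I$ within distance $\rho$ of $\Omega$. Hence $|v|\le\ell\rho$, and the standard gradient step estimate applies:

$$0\le\chi(x_+-v/\ell)\le\chi(x_+)-|v|^2/(2\ell).$$

Lemma 3 and (3.4) give

$$U(x_+)\le e^{1+\Gamma}U(x),\qquad\chi(x_+)=\operatorname{tr}\big((I+Z)^{-1}Q\big)\le e^{1+\Gamma}\Gamma\alpha^2 .$$

Therefore $|v|\le e^{1+\Gamma}\alpha\sqrt{2\Lambda\Gamma U(x)}$. Adding the bounds for the two terms, and using $e^{-\delta}\le1$, proves (3.5). ∎

The next theorem applies to every step-size rule satisfying (3.4). Its proof uses three known devices: the quantity $\nabla\phi(x)^T(x-y)$, a shift of the solution toward $x_0$, and a trade of step length against decrease in $f$. All three appear, for mirror descent and its flow, in [De Marchi, Malitsky and Taylor 2026].

**Theorem 3.** Under Assumptions 1–4 with $\omega(u)=\beta u$, and (3.4), there is a constant $C$ such that

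$$T_N\le C\exp\Big(\frac{C}{f(x_N)-f^*}\Big)\qquad\text{for all }N.$$

In particular, if $T_N\to\infty$, then $f(x_N)-f^*=O(1/\ln T_N)$ and every accumulation point is a global solution.

*Proof:* Let $x^*$ be a solution, and put $\gamma_k=f(x_k)-f^*$. These numbers are strictly decreasing, hence positive. Define

$$\tau_k=\frac{\gamma_k}{2\gamma_0},\qquad Y_k=W_{x^*}(x_k)+\tau_kW_{x_0}(x_k).$$

By Lemma 1, $Y_k\ge\tau_k\lambda_{\min}(G(x_0))U(x_k)>0$.

Add (3.5) for $y=x^*$ to $\tau_k$ times (3.5) for $y=x_0$. Since $\tau_{k+1}\le\tau_k\le1/2$ and $\gamma_k+\tau_k(\gamma_k-\gamma_0)\ge\gamma_k/2$, there is a constant $K_1$ with

$$e^{-\delta_k}Y_{k+1}\le Y_k-\tfrac12\theta_0t_k\gamma_k+K_1\alpha_k\sqrt{Y_k/\gamma_k}.$$

Put $K_2=K_1+2\sqrt{\gamma_0}$, $K_3=K_2^2/(4\theta_0)$, and $r_k=K_3\Delta_k/\gamma_k^2$. By (3.1),

$$K_1\alpha_k\sqrt{Y_k/\gamma_k}+2\alpha_k\sqrt{Y_k}\ \le\ K_2\sqrt{t_k\Delta_kY_k/\gamma_k}\ \le\ \tfrac12\theta_0t_k\gamma_k+2r_kY_k .$$

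Consequently

$$e^{-\delta_k}Y_{k+1}\le(1+2r_k)Y_k-2\alpha_k\sqrt{Y_k}.$$

In terms of $w_k=e^{-S_k/2}\sqrt{Y_k}$, this yields

$$w_{k+1}\le\frac{w_{k+1}^2+w_k^2}{2w_k}\le(1+r_k)w_k-\alpha_ke^{-S_k/2}.$$

Thus $w_{k+1}+T_{k+1}\le(1+r_k)(w_k+T_k)$. Finally $r_k\le K_3(1/\gamma_{k+1}-1/\gamma_k)$, so that

$$T_N\le w_0\exp\Big(\sum_{k<N}r_k\Big)\le w_0\exp(K_3/\gamma_N).\qquad\blacksquare$$

A one-dimensional search is enough to enforce (3.4). Let numbers $1\ge\varepsilon_0\ge\varepsilon_1\ge\dots>0$ be given.

**Tolerance rule.** Take for $t_k$ the largest $t$ such that $h=-tM(x_k)^{-1}c$ satisfies

$$x_k+h\in R^0,\qquad D(x_k+h,x_k)\le\min\{\varepsilon_k,\ h^TM(x_k)h/\kappa\}.$$

When $M=V$, take $\kappa=1$.

The rule is well defined. Small $t$ are admissible, because $D(x_k+h,x_k)=\frac12h^TVh+o(|h|^2)$ and $V\preceq M/\kappa$. The ray leaves $R^0$ because $\Omega$ is compact, and $D$ tends to infinity where it does so. Hence a largest $t$ exists, and by continuity

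$$\delta_k=\min\{\varepsilon_k,\alpha_k^2/\kappa\}>0.\tag{3.7}$$

In particular (3.4) holds with $\Gamma=1/\kappa$.

**Theorem 4.** Let Assumptions 1–4 hold with $\omega(u)=\beta u$, and suppose that

$$\sum_{k=0}^\infty\sqrt{\varepsilon_k}\,\exp\Big(-\frac12\sum_{j<k}\varepsilon_j\Big)=\infty .\tag{3.8}$$

Then the tolerance rule gives $f(x_k)\to f^*$, and every accumulation point is a global solution.

*Proof:* By Theorem 3 it suffices to show that $T_N\to\infty$.

Suppose first that $S_k\to\infty$. Put $\bar S_k=\sum_{j<k}\varepsilon_j$, so that $\bar S_k\ge S_k$. For $\sigma\ge0$ define $k(\sigma)$ and $l(\sigma)$ by

$$S_k\le\sigma<S_{k+1},\qquad\bar S_l\le\sigma<\bar S_{l+1}.$$

Then $k(\sigma)\ge l(\sigma)$, and so $\delta_{k(\sigma)}\le\varepsilon_{l(\sigma)}$. Using $\alpha_k\ge\sqrt{\kappa\delta_k}$ and $\varepsilon_l\le1$,

$$\frac1{\sqrt\kappa}\sum_k\alpha_ke^{-S_k/2}\ \ge\int_0^\infty\frac{e^{-\sigma/2}\,d\sigma}{\sqrt{\delta_{k(\sigma)}}}\ \ge\int_0^\infty\frac{e^{-\sigma/2}\,d\sigma}{\sqrt{\varepsilon_{l(\sigma)}}}\ \ge\ e^{-1/2}\sum_l\sqrt{\varepsilon_l}\,e^{-\bar S_l/2}=\infty .$$

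It remains to rule out that $S_k$ and $T_N$ are both bounded. In that case $\sum\alpha_k<\infty$. By (3.1),

$$\phi(x_{k+1})-\phi(x_k)\le\delta_k+\sqrt m\,\alpha_k,$$

so $\phi(x_k)$ is bounded above. The iterates therefore lie in a compact convex subset of $R^0$. On it $M$ is uniformly positive definite and $V$ is uniformly continuous. Thus $h_k\to0$ and

$$\delta_k\le\alpha_k^2/(2\kappa)+o(\alpha_k^2).$$

By (3.7), $\varepsilon_k=\delta_k<\alpha_k^2/\kappa$ for large $k$. Then $\sum\sqrt{\varepsilon_k}<\infty$, contrary to (3.8). ∎

### Failure at a Curved Boundary Point

From here to the end of the section, $M=V$ is positive definite and $g=\det G$. Call $z\in R$ a *curved point* if

- $g(z)=0$;
- $\nabla g(z)$ and $c$ are linearly independent;
- $\nabla^2g(z)$ is negative definite on the subspace orthogonal to $\nabla g(z)$.

For ordinary constraints this says that exactly one constraint is binding at $z$, and that this constraint has the last two properties. In the Example every boundary point except the solution is curved.

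A curved point is never a solution. Indeed, $\nabla g(z)\ne0$ forces zero to be a simple eigenvalue of $G(z)$. Points near $z$ with $g>0$ are therefore feasible, and some direction increases $g$ while decreasing $f$.

Let

$$s(x)=-V(x)^{-1}c\,\big/\big(c^TV(x)^{-1}c\big)^{1/2},$$

so that $h_k=\alpha_ks(x_k)$. The next two lemmas do not use Assumption 3.

**Lemma 5.** Let $z$ be a curved point and $0<\bar\alpha<\sqrt2$. As $x\to z$ in $R^0$,

$$|s(x)|=O\big(\sqrt{g(x)}\big),\qquad\nabla\phi(x)^Ts(x)=O\big(\sqrt{g(x)}\big).\tag{3.9}$$

Moreover, for $x$ near $z$ and $0<\alpha\le\bar\alpha$, the point $x+\alpha s(x)$ lies in $R^0$, and, uniformly in $\alpha$,

$$D(x+\alpha s(x),x)=-\ln(1-\alpha^2/2)+o(1)\,\alpha^2.\tag{3.10}$$

*Proof:* Put $p=\nabla g$ and $H=-\nabla^2g$, so that $V=H/g+pp^T/g^2$. Consider the linear system

$$Hv-\lambda p=-c,\qquad p^Tv+g\lambda=0 .$$

At $z$, a solution of the homogeneous system has $p^Tv=0$ and $v^THv=0$, and so it is zero. Hence the system has a unique solution $(v,\lambda)$ near $z$, continuous in $x$.

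Since $c$ is not a multiple of $p(z)$, $v(z)\ne0$. Thus $\sigma^2=v^THv+g\lambda^2$ is positive at and near $z$. Substitution shows that $V(gv)=-c$ and $(gv)^TV(gv)=g\sigma^2$. Therefore

$$s=\sqrt g\,v/\sigma,\qquad\nabla\phi^Ts=\sqrt g\,\lambda/\sigma,$$

which proves (3.9).

Taylor's theorem gives $g(x+\alpha s)/g(x)=1+\zeta$, where, for an intermediate point $\tilde x$,

$$\zeta=-\alpha\nabla\phi^Ts-q,\qquad q=\frac{\alpha^2\,v^TH(\tilde x)v}{2\sigma^2}=\frac{\alpha^2}2+o(1)\,\alpha^2 .$$

So $\zeta=-\alpha^2/2+o(1)\,\alpha$, and $1+\zeta$ is bounded away from zero for $\alpha\le\bar\alpha$. The determinant does not vanish on the segment, which therefore lies in $R^0$.

Finally, $D(x+\alpha s,x)=q+\psi(\zeta)$, and $\psi'=O(\alpha)$ between $\zeta$ and $-\alpha^2/2$. Hence

$$D(x+\alpha s,x)=\alpha^2/2+\psi(-\alpha^2/2)+o(1)\,\alpha^2,$$

which is (3.10). ∎

**Lemma 6.** Let $z$ be a curved point, and consider a step-size rule which keeps the iterates in $R^0$. Suppose there are constants $r,\bar T>0$, independent of $x_0$, such that $T_N\le\bar T$ whenever $x_0,\dots,x_{N-1}$ are within distance $r$ of $z$. Then, from every $x_0\in R^0$ close enough to $z$, the iterates converge to a nonoptimal point.

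*Proof:* Reduce $r$ so that $r\le2$, the closed ball of radius $r$ about $z$ contains no solution, and both bounds (3.9) hold in this ball with a constant $K$. Take $x_0$ so close to $z$ that

$$|x_0-z|\le r/2,\qquad K\bar T\sqrt{e\,g(x_0)}\le r/2 .$$

Let $\ell_N=K\sum_{k<N}\alpha_k\sqrt{g(x_k)}$. It will be shown by induction that $\ell_N\le r/2$.

Suppose this holds for all indices below $N$. Then $x_0,\dots,x_{N-1}$ lie in the ball, since successively $|x_k-x_0|\le\ell_k$. For $k<N$,

$$\phi(x_k)-\phi(x_0)=S_k+\sum_{j<k}\alpha_j\nabla\phi(x_j)^Ts(x_j)\ \ge\ S_k-\ell_k\ \ge\ S_k-1 .$$

Thus $g(x_k)\le e^{1-S_k}g(x_0)$, and $\ell_N\le K\sqrt{e\,g(x_0)}\,T_N\le r/2$.

The iterates therefore form a path of finite length in the ball, and they converge to a point of it. ∎

The step size proposed in [McCormick 1986, 1989] is the minimizer of the method of centers function

$$-\ln[f(x_k)-f(x_k+h)]+\phi(x_k+h),\qquad h=-tV(x_k)^{-1}c.\tag{3.11}$$

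The next theorem covers this choice as well. The failure is of the kind first exhibited, for a particular semidefinite program, in [Muramatsu 1998].

**Theorem 5.** Let Assumptions 1–3 hold, let $M=V$ be positive definite, and let $z$ be a curved point. From every $x_0\in R^0$ close enough to $z$, the iterates converge to a nonoptimal point in each of the following cases:

(a) the tolerance rule is used and the series in (3.8) converges;

(b) the step size minimizes (3.11).

*Proof:* (a) Take $\bar\alpha^2=3/2$. For $0<\alpha\le\bar\alpha$, the ratio $-\ln(1-\alpha^2/2)/\alpha^2$ lies between $1/2$ and $\frac23\ln4<1$. Also $-\ln(1-\bar\alpha^2/2)=\ln4>1$. By Lemma 5, for $x$ near $z$ and these $\alpha$,

$$\alpha^2/4\le D(x+\alpha s,x)<\alpha^2,\qquad D(x+\bar\alpha s,x)>1 .$$

By convexity, $D(x+\alpha s,x)$ is nondecreasing in $\alpha$. So the rule selects $\alpha_k<\bar\alpha$ when $x_k$ is near $z$. By (3.7), $\delta_k=\varepsilon_k$ and $\alpha_k\le2\sqrt{\varepsilon_k}$. Lemma 6 applies, with $\bar T$ twice the sum of the series.

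(b) Up to an additive constant, (3.11) is

$$-\ln\alpha+D(x+\alpha s,x)+\alpha\nabla\phi(x)^Ts .$$

This is convex in $\alpha$. As $x\to z$ it tends to $-\ln[\alpha(1-\alpha^2/2)]$, locally uniformly on $(0,\sqrt2)$. The limit has the unique minimizer $\sqrt{2/3}$. By convexity the selected $\alpha$ tends to $\sqrt{2/3}$, and the corresponding value of $D$ tends to $\ln(3/2)$.

Near $z$, therefore, $\alpha_k\le1$ and $\delta_k\ge1/3$. Lemma 6 applies with $\bar T=\sum_ke^{-k/6}$. ∎

**Corollary 1.** Let Assumptions 1–3 hold, let $M=V$ be positive definite, and suppose the problem has a curved point. The tolerance rule gives $f(x_k)\to f^*$ from every $x_0\in R^0$ if and only if (3.8) holds. If $\varepsilon_k=a/k$ for large $k$, this is the case if and only if $a\le1$.

*Proof:* Combine Theorems 4 and 5. When $\varepsilon_k=a/k$, the terms of (3.8) have exact order $k^{-(1+a)/2}$. ∎

## 4. Linear Equality Constraints

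Suppose that constraints $Ax=b$ are added, and that $x_0\in R^0$ satisfies them. Let the columns of $J$ be a basis of the null space of $A$. If $J^Tc=0$, every feasible point is optimal. Otherwise, as in [McCormick 1986], substitute $x=x_0+Jw$.

The problem in $w$ has the form studied above, with matrices $J^TV_1J$, $J^TV_2J$ and $J^TBJ$. In the original variables the direction is

$$-J\big(J^TM(x)J\big)^{-1}J^Tc .$$

All the preceding results apply, with the assumptions and the definition of a curved point imposed on the problem in $w$.

### Semidefinite Programming and Dikin's Algorithm

After this substitution, a semidefinite program in standard form has $G$ affine with an injective linear part. Then $V=V_1$ is positive definite.

Concave quadratic constraints can also be represented by an affine $G$. For an affine function $l$,

$$l(x)-|Fx|^2=\det\begin{pmatrix}l(x)&(Fx)^T\\Fx&I\end{pmatrix},$$

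and using this block in place of the constraint changes neither $R$ nor $\phi$.

Dikin's algorithm prescribes radii $\alpha_k\in(0,1)$ and sets $x_{k+1}=x_k+\alpha_ks(x_k)$. It needs no line search.

**Theorem 6.** Let $G$ be affine, $R^0$ nonempty, and $V$ positive definite. Let $0<\alpha_k<1$ and $\sum\alpha_k^3<\infty$, and put

$$\tilde T_N=\sum_{k<N}\alpha_k\exp\Big(-\frac14\sum_{j<k}\alpha_j^2\Big).$$

(a) If $\tilde T_N\to\infty$, Dikin's algorithm gives $f(x_k)\to f^*$ from every $x_0\in R^0$, even when $f^*$ is unattained or equal to $-\infty$. If a solution exists, then for some $C>0$ and all $N$,

$$f(x_N)-f^*\le[f(x_0)-f^*]\exp(-\tilde T_N/C).$$

(b) If $\tilde T_N$ is bounded and $z$ is a curved point, the iterates converge to a nonoptimal point from every $x_0\in R^0$ close enough to $z$.

If $\alpha_k=a/\sqrt k$ for large $k$, then $\tilde T_N\to\infty$ if and only if $a\le\sqrt2$.

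*Proof:* In the notation of Lemma 4, $Q=0$ and the eigenvalues of $Z$ satisfy $\sum\zeta_j^2=\alpha_k^2<1$. Hence $x_{k+1}\in R^0$ and $\delta_k=\sum\psi(\zeta_j)$. The power series of $\psi$ gives

$$|\delta_k-\alpha_k^2/2|\le\frac{\alpha_k^3}{3(1-\alpha_k)}.$$

The right side is summable. So the $\delta_k$ are bounded, and $T_N/\tilde T_N$ lies between positive constants which depend only on the radii. Part (b) now follows from Lemma 6.

For (a), let $y\in R$ be such that $\gamma_k=f(x_k)-f(y)>0$ for all $k$. Multiply the affine form of (3.5) by $e^{-S_k}$ and sum. Since $W_y\ge0$,

$$\theta_0\sum_{k<N}e^{-S_k}t_k\gamma_k\le W_y(x_0)+e\sqrt m\,T_N .$$

By (3.1) and the Cauchy–Schwarz inequality,

$$T_N^2\le\Big(\sum_{k<N}e^{-S_k}t_k\gamma_k\Big)\Big(\sum_{k<N}\frac{\Delta_k}{\gamma_k}\Big)\le\frac{W_y(x_0)+e\sqrt m\,T_N}{\theta_0}\,\ln\frac{\gamma_0}{\gamma_N}.$$

Since $T_N\ge\alpha_0$ for $N\ge1$, this gives $\gamma_N\le\gamma_0\exp(-\tilde T_N/C)$ for some $C>0$. Thus no $y\in R$ has $f(y)<\lim f(x_k)$. Taking $y$ to be a solution gives the stated rate.

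For $\alpha_k=a/\sqrt k$, the terms of $\tilde T_N$ have exact order $k^{-1/2-a^2/4}$. ∎

The Example, written with a $2$ by $2$ block, is a semidefinite program with curved points. The constant $\sqrt2$ is therefore exact for semidefinite programming.

## 5. Discussion

For the exact equation (1.1), Theorem 2 is not new, and the bound of [Alvarez, Bolte and Brahic 2004] is more precise. The new content of Theorem 2 is that $M$ need not be a Hessian, together with the exact limit on the growth of $B$. For instance, $\omega(u)=u\ln(e+u)$ is allowed, while $\omega(u)=u\ln^2(e+u)$ is not.

For the discrete method, the closest earlier results are the counterexample of [Muramatsu 1998] and the convergent rule of [Qian, Liao and Sun 2020]. Both concern linear equations over the semidefinite cone. Theorems 3 and 4 allow arbitrary twice continuously differentiable concave constraints, with no self-concordance. Corollary 1 and Theorem 6 give conditions which are necessary as well as sufficient on each problem having a curved point. No earlier condition of this kind is known to the author.

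The form of the condition is explained by Lemmas 5 and 6. Near a curved point, a step multiplies the slack by about $e^{-\delta_k}$ and moves a distance proportional to $\sqrt{\delta_k}$ times the square root of the slack. The series (3.8) thus measures how far the iterates can travel along the boundary. Theorem 4 shows that degenerate corners, flat faces and matrix constraints impose no stronger requirement.

The results have the following limits.

- Necessity of the step-size conditions is proved only for $M=V$ and in the presence of a curved point. Linear programs have no curved points, and for them the long-step algorithm converges with any fixed step fraction up to $2/3$ [Tsuchiya and Muramatsu 1995].
- The rate in Theorem 3 and the lower bound on $B$ in Assumption 4 are not claimed to be best possible.
- When the solution is not unique, convergence to a single solution is not asserted. For general Hessian metrics it can fail even in continuous time [Bolte and Pauwels 2022].
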